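# A short convergence proof for dynamic subgradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emiel and Sagastizábal studied a relax-and-cut subgradient method for compact convex or mixed-integer linear problems with a Slater point. Their primal-dual convergence theorem assumes square-summable but nonsummable stepsizes, Sherali–Choi averaging weights, a "smart" separation oracle, and removal of constraints at "good" steps with vanishing tolerances. We give a short self-contained proof, which applies one inequality at three points: a past iterate, a cluster point, and the origin. The original algorithm and the original proof differ by one index in the point sent to the oracle. With the indexing of the proof, we obtain the theorem for all admissible weights. With the indexing of the algorithm, we obtain it if removals stop, or under a condition that all recursively updated weights satisfy. An example shows that this second version is false without some such condition.

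## 1. Introduction

The problem of interest is

$$
(P)\qquad \max\{C(p):\ p\in Q\subseteq\mathbb R^m,\ \ g_j(p)\le 0\ \text{ for } j\in L\},\qquad L=\{1,\dots,n\},
$$

where $C,g_j:\mathbb R^m\to\mathbb R$. Two settings are allowed throughout.

- **Mixed-integer linear:** $C$ and the $g_j$ are affine, and $\operatorname{conv}Q$ is compact.
- **Convex:** $C$ is concave, the $g_j$ are convex, and $Q$ is convex and compact.

In both we assume Slater's condition: some point of $\operatorname{conv}Q$ makes every $g_j$ negative. Replacing $Q$ by $\operatorname{conv}Q$ in $(P)$ gives the convexified problem $(P)_{\rm conv}$. The Lagrangian dual is

$$
(D)\qquad \min_{x\ge0}f(x),\qquad f(x):=\max_{p\in Q}\{C(p)-\langle g(p),x\rangle\}.
$$

When $n$ is too large for all constraints to be dualized, relax-and-cut methods dualize a working set that changes along the iterations. The approach goes back to Balas and Christofides [BC81]; see also Escudero, Guignard and Malik [EGM94] and Lucena [Luc05]. Belloni and Sagastizábal [BS09] proved convergence when the dual step is a bundle step. Subgradient steps were analyzed by Emiel and Sagastizábal [ES08], and our purpose is to simplify the proof of their result.

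The analysis in [ES08] has two branches. If the working set stabilizes, it appeals to the convergence theory of the static subgradient method. Otherwise, it bounds the excursions between consecutive record points and shows that the iterates approach a level set of $f$. Both branches then recover primal solutions from an ergodic affine model of $f$ and an asymptotic complementarity relation.

None of these steps is needed below. Dual convergence follows in both cases from one observation: eventually $f(x^\ell)$ is never below its own lower limit. The primal objective is handled by measuring distances to the origin, which is feasible for every working set.

Several ingredients are borrowed.

- The weights, and their treatment by summation by parts, are due to Sherali and Choi [SC96]. For convex programs see also [LPS99] and [GPS15].
- Nedić and Ozdaglar [NO09] bound the primal objective through the squared norm of the multipliers, in the static case with constant stepsize.
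- The use of the stepsize conditions is classical; see [AW09].
- The idea that indices in the support of a cluster point cannot be dropped near that point comes from the end of the proof of [ES08, Lemma 4.4]. It gives a local form of Fejér monotonicity, a notion studied in general in [KP23].

We prove every fact that we use.

Section 2 describes the dual and primal blocks and gives two elementary lemmas. Section 3 describes how working sets are chosen. Section 4 contains the convergence proof and an example concerning the indexing in [ES08].

We write $|\cdot|$ for the Euclidean norm, $[t]_+=\max\{t,0\}$, and $G=\max_{p\in\operatorname{conv}Q}|g(p)|$. A maximum over the empty set is $0$.

## 2. Preliminary facts

In both settings we have the weak duality inequality

$$
C(p)-\langle g(p),x\rangle\le f(x)\qquad\text{for all }p\in\operatorname{conv}Q,\ x\ge0. \tag{1}
$$

Taking for $p$ a Slater point shows that, on the nonnegative orthant, $f$ is bounded below and has bounded sublevel sets. Also, $f$ is $G$-Lipschitz.

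### 2.1. The dual and primal iterates

The method starts from $x^0\ge0$. At iteration $\ell$ it has a working set $J_\ell\subseteq L$, which defines the cone

$$X_\ell=\{x\ge0:\ x_j=0\text{ for }j\notin J_\ell\}.$$

**Primal block.** Choose $p^\ell\in Q$ with $f(x^\ell)=C(p^\ell)-\langle g(p^\ell),x^\ell\rangle$, and form

$$
\hat\pi^\ell=\sum_{i=0}^\ell\omega_i^\ell p^i,\qquad\text{where }\omega_i^\ell\ge0,\quad\sum_{i=0}^\ell\omega_i^\ell=1 .
$$

**Dual block.** Set $x^{\ell+1}=\operatorname{proj}_{X_\ell}\big(x^\ell+\lambda_\ell g(p^\ell)\big)$, where

$$
\lambda_\ell>0,\qquad\sum_\ell\lambda_\ell=\infty,\qquad\sum_\ell\lambda_\ell^2<\infty. \tag{2}
$$

The normal vector $\nu^\ell$ and its average are defined by

$$
g(p^\ell)=\nu^\ell+\frac{x^{\ell+1}-x^\ell}{\lambda_\ell},\qquad\hat\nu^\ell=\sum_{i=0}^\ell\omega_i^\ell\nu^i. \tag{3}
$$

For $j\in J_\ell$ we have $x_j^{\ell+1}=[x_j^\ell+\lambda_\ell g_j(p^\ell)]_+$, and so $\nu_j^\ell\le0$.

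### 2.2. Primal averaging

Put $a_i^\ell=\omega_i^\ell/\lambda_i$ and $\Delta_i^\ell=a_i^\ell-a_{i-1}^\ell$ for $0\le i\le\ell$, with $a_{-1}^\ell=0$. The conditions imposed on the weights in [ES08, (7)–(8)] are

$$
\Delta_i^\ell\ge0,\qquad\lim_{\ell\to\infty}\ \max_{0\le i\le\ell}\Delta_i^\ell=0,\qquad\sup_\ell a_\ell^\ell<\infty. \tag{4}
$$

They hold for Shor's weights $\omega_i^\ell=\lambda_i/\sum_{k\le\ell}\lambda_k$ [Sho85]. They also hold for the uniform weights $\omega_i^\ell=1/(\ell+1)$ when, for instance, $\lambda_i=1/(i+2)$.

**Lemma 2.1.** *Assume (4). If $u^i\to u$ and $y^i\to y$, then, as $\ell\to\infty$,*

$$
\sum_{i=0}^\ell\omega_i^\ell\Big(u^i+\frac{y^{i+1}-y^i}{\lambda_i}\Big)\to u .
$$

*Proof.* By summation by parts, the left side minus $u$ equals

$$
\sum_{i=0}^\ell\omega_i^\ell(u^i-u)\;-\;\sum_{i=0}^\ell\Delta_i^\ell(y^i-y)\;+\;a_\ell^\ell(y^{\ell+1}-y).
$$

The last term tends to $0$. In the two sums the coefficients are nonnegative, with bounded totals $1$ and $a_\ell^\ell$. Hence, for large $N$, the terms with $i>N$ contribute arbitrarily little, uniformly in $\ell$. Each term with $i\le N$ tends to $0$, because $\Delta_i^\ell\to0$ and $\omega_i^\ell=\lambda_i(\Delta_0^\ell+\dots+\Delta_i^\ell)\to0$. ∎

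### 2.3. The dual inequality

**Lemma 2.2.** *For every $z\in X_\ell$,*

$$
|x^{\ell+1}-z|^2\le|x^\ell-z|^2+2\lambda_\ell\big(C(p^\ell)-\langle g(p^\ell),z\rangle-f(x^\ell)\big)+G^2\lambda_\ell^2 . \tag{5}
$$

*In particular,*

$$
|x^{\ell+1}-z|^2\le|x^\ell-z|^2+2\lambda_\ell\big(f(z)-f(x^\ell)\big)+G^2\lambda_\ell^2 . \tag{6}
$$

*Proof.* The projection is nonexpansive and fixes $z$, so $|x^{\ell+1}-z|\le|x^\ell-z+\lambda_\ell g(p^\ell)|$. Square this and substitute $\langle g(p^\ell),x^\ell\rangle=C(p^\ell)-f(x^\ell)$ to get (5). Then (1) gives (6). ∎

## 3. Managing the index sets

**Constraints management block.** Call the separation oracle at $\hat\pi^{\ell+d}$ to obtain a set $I_\ell$ of violated constraints. Choose a set $O_\ell\subseteq J_\ell$ of indices to remove, and put

$$
J_{\ell+1}=(J_\ell\setminus O_\ell)\cup(I_\ell\setminus J_\ell).
$$

The offset $d\in\{0,1\}$ is fixed. We allow both values because [ES08] states the algorithm and its Theorem 4.5 with $d=1$, while the proof of that theorem works with $d=0$.

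### 3.1. The oracle

We require that, for some constant $\beta\ge1$,

$$
I_\ell\subseteq J_\ell\quad\Longrightarrow\quad\max_{j\in L}\,[g_j(\hat\pi^{\ell+d})]_+\le\beta\max_{j\in J_\ell}\,[g_j(\hat\pi^{\ell+d})]_+ . \tag{7}
$$

This is the smart oracle condition [ES08, (13)], in the form in which it is used there. If $I_\ell$ retains only part of the oracle's output, it is understood to retain an index outside $J_\ell$ whenever the output has one. An oracle that returns a most violated constraint satisfies (7) with $\beta=1$.

### 3.2. Good steps and removals

Iteration $\ell$ *sets a record* if $f(x^{\ell+1})<\min_{i\le\ell}f(x^i)$. Let $k(\ell)$ count the records set before iteration $\ell$. Given tolerances $\eta_k>0$, iteration $\ell$ is a *good step* if

$$
\ell\text{ sets a record},\qquad I_\ell\subseteq J_\ell,\qquad\max_{j\in J_\ell}\hat\nu_j^\ell\le\eta_{k(\ell)}. \tag{8}
$$

We assume that, for all large $\ell$,

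$$
O_\ell\subseteq\{j\in J_\ell:\ x_j^{\ell+1}=0\},\qquad\text{and}\qquad O_\ell=\emptyset\ \text{ unless $\ell$ is a good step}. \tag{9}
$$

This covers the removal rule [ES08, (15)], as well as any rule that eventually stops removing indices. Since only indices of zero multipliers are removed,

$$
x^\ell\in X_\ell\qquad\text{for all large }\ell. \tag{10}
$$

## 4. Primal-dual convergence

We first show that the multipliers converge. The oracle and the weights play no part in this.

**Lemma 4.1.** *Under (2) and (9), the sequence $\{x^\ell\}$ converges.*

*Proof.* Let $f_\infty=\liminf f(x^\ell)\in(-\infty,+\infty]$. We claim that

$$
f(x^\ell)\ge f_\infty\qquad\text{for all large }\ell. \tag{11}
$$

Suppose instead that $f(x^s)<f_\infty$ for infinitely many $s$. A single such $s$ implies that only finitely many records are set, so removals stop by (9). Fix such an $s$ after the last removal and large enough for (10). Then $x^s\in X_\ell$ for all $\ell\ge s$. For some $\delta>0$ and all large $\ell$ we have $f(x^\ell)\ge f(x^s)+\delta$ and $G^2\lambda_\ell\le\delta$. For these $\ell$, inequality (6) with $z=x^s$ gives

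$$
|x^{\ell+1}-x^s|^2\le|x^\ell-x^s|^2-\delta\lambda_\ell .
$$

This contradicts $\sum\lambda_\ell=\infty$, and (11) follows.

In particular $f_\infty$ is finite. Since sublevel sets are bounded, $\{x^\ell\}$ has a cluster point $\bar x$ with $f(\bar x)=f_\infty$. Choose $\rho>0$ smaller than every positive coordinate of $\bar x$, and set

$$
\phi_\ell=\min\{|x^\ell-\bar x|^2,\rho^2\}.
$$

Then, for all large $\ell$,

$$
\phi_{\ell+1}\le\phi_\ell+G^2\lambda_\ell^2 .
$$

This is trivial if $\phi_\ell=\rho^2$. Otherwise $x_j^\ell>0$ whenever $\bar x_j>0$, so $\bar x\in X_\ell$ by (10), and the inequality follows from (11) and (6) with $z=\bar x$.

Consequently $\limsup_\ell\phi_\ell\le\phi_s+G^2\sum_{i\ge s}\lambda_i^2$ for all large $s$. Letting $s\to\infty$ along a subsequence with $x^s\to\bar x$ gives $\phi_\ell\to0$, that is, $x^\ell\to\bar x$. ∎

**Theorem 4.2 (Primal-dual convergence).** *Let $(P)$ satisfy the assumptions of Section 1, and let the method satisfy (2), (4), (7) and (9). Suppose that one of the following holds.*

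*(a) $O_\ell=\emptyset$ for all large $\ell$. In this case let $K$ be the set of all iterations.*

*(b) The set $K$ of good steps is infinite and $\eta_k\to0$. If $d=1$, suppose also that*

$$
\hat\nu^{\ell+1}-\hat\nu^\ell\to0. \tag{12}
$$

*Then $\{x^\ell\}$ converges to a solution of $(D)$, and every cluster point of $\{\hat\pi^{\ell+d}\}_{\ell\in K}$ solves $(P)_{\rm conv}$.*

*Proof.* Let $\bar x=\lim x^\ell$, which exists by Lemma 4.1. Let $\pi\in\operatorname{conv}Q$ be any cluster point of $\{\hat\pi^{\ell+d}\}_{\ell\in K}$. There is at least one, by compactness.

*Objective value.* The origin lies in every $X_i$, and (5) with $z=0$ reads

$$
C(p^i)\ge f(x^i)-\frac{G^2\lambda_i}{2}+\frac{|x^{i+1}|^2-|x^i|^2}{2\lambda_i}.
$$

Average with the weights $\omega_i^\ell$. By concavity, the average of the left side is at most $C(\hat\pi^\ell)$. By Lemma 2.1, the average of the right side tends to $f(\bar x)$. Hence

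$$
C(\pi)\ge f(\bar x). \tag{13}
$$

*Feasibility.* As $\ell\to\infty$ in $K$,

$$
I_\ell\subseteq J_\ell\ \text{ eventually},\qquad\text{and}\qquad\max_{j\in J_\ell}\,[\hat\nu_j^{\ell+d}]_+\to0. \tag{14}
$$

In case (b) this follows from (8) and $k(\ell)\to\infty$, together with (12) if $d=1$. In case (a) the sets $J_\ell$ are eventually nondecreasing, hence eventually equal to some $J$, which forces $I_\ell\subseteq J$. For $j\in J$ we then have $[\nu_j^i]_+=0$ for large $i$, so $[\hat\nu_j^\ell]_+\le\sum_i\omega_i^\ell[\nu_j^i]_+\to0$ by Lemma 2.1. Thus (14) holds in both cases.

By convexity, (3) and Lemma 2.1, we have componentwise

$$
g(\hat\pi^\ell)\le\sum_{i=0}^\ell\omega_i^\ell g(p^i)=\hat\nu^\ell+o(1).
$$

Together with (7) and (14), this gives $\max_{j\in L}[g_j(\hat\pi^{\ell+d})]_+\to0$ along $K$. Thus $g(\pi)\le0$.

*Optimality.* For any $p$ feasible in $(P)_{\rm conv}$ and any $x\ge0$, inequalities (1) and (13) now give

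$$
C(p)\le f(\bar x)\le C(\pi)\le f(x).
$$

So $\pi$ solves $(P)_{\rm conv}$ and $\bar x$ solves $(D)$. ∎

**Remark 4.3 (Relation to [ES08]).** Case (a) gives Theorem 4.1 and Corollaries 4.2 and 4.3 of [ES08], which concern blocked removals, finitely many good steps, and the static method. If the record point stops changing, it too solves $(D)$, since its value is at most $\lim f(x^\ell)$.

Case (b) with $d=0$ is Theorem 4.5 of [ES08] with the indexing of its proof, and has no additional hypothesis.

Case (b) with $d=1$ is the printed statement of that theorem with (12) added. This condition is automatic when the averages are updated recursively, that is, when

$$\omega_i^{\ell+1}=(1-\omega_{\ell+1}^{\ell+1})\,\omega_i^\ell\qquad\text{for }i\le\ell.$$

Indeed, $\lambda_\ell|\nu^\ell|$ is the distance from $x^\ell+\lambda_\ell g(p^\ell)$ to $X_\ell$, so $|\nu^\ell|\le G$ for large $\ell$ by (10). Therefore

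$$
\hat\nu^{\ell+1}-\hat\nu^\ell=\lambda_{\ell+1}a_{\ell+1}^{\ell+1}\,(\nu^{\ell+1}-\hat\nu^\ell)\to0 .
$$

Shor's weights and the uniform weights, the two examples in [ES08], are both of this kind.

In general, (4) imposes no relation between consecutive rows of weights. The next example, which is not needed for the proof above, shows that for $d=1$ both conclusions can fail if (12) is omitted.

**Example 4.4.** Take $Q=[-1,1]^5$, $g(p)=p$, $C(p)=p_5-p_4^2/2$, $\lambda_\ell=1/(\ell+2)$ and $d=1$. Use Shor's weights for even $\ell$ and uniform weights for odd $\ell$. Slater's condition, (2) and (4) hold.

Let $e_1,\dots,e_5$ be the unit vectors, and let $B_r=\{\ell:\ r!\le\ell<(r+1)!\}$ for $r\ge1$. For $\ell\in B_r$, let $c_\ell,b_\ell\in\{1,2,3\}$ be congruent modulo $3$ to $r$ and $r+1$ respectively, and put $q^\ell=e_{c_\ell}$ and $\eta_\ell=1/r$. Put $q^0=e_1+e_2+e_3$ and $\eta_0=1$. We check that the following is a run of the method:

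$$
x^\ell=\frac{e_4}{\ell+1},\qquad p^\ell=q^\ell-x^\ell+e_5,\qquad
(J_\ell,I_\ell)=\begin{cases}(\{4\},\{b_{\ell+1}\}),&\ell\text{ even},\\ (\{4,b_\ell\},\{b_\ell\}),&\ell\text{ odd}.\end{cases}
$$

*Iterates.* The point $p^\ell$ maximizes the Lagrangian $p_5-p_4^2/2-p_4/(\ell+1)$. The dual update holds because $x^{\ell+1}=(1-\lambda_\ell)x^\ell$ and, for odd $\ell$, $p^\ell_{b_\ell}=0$. It follows that $\nu^\ell=q^\ell+e_5$. Since $f(x^\ell)=1+|x^\ell|^2/2$, every iteration sets a record, and $k(\ell)=\ell$.

*Oracle.* Because of $q^0$, the first three coordinates of every $\hat\pi^\ell$ are positive, so the returned constraints are violated. Condition (7) concerns only odd $\ell$, for which $\hat\pi^{\ell+1}$ uses Shor's weights. As $\sum_{i\in B_r}\lambda_i=\log r+O(1)$, the first three coordinates of these averages tend to $1/3$. They are therefore bounded below by some $\gamma\in(0,1]$, and (7) holds with $\beta=1/\gamma$.

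*Good steps.* Even iterations are not good, since $I_\ell\not\subseteq J_\ell$. For odd $\ell\in B_r$ we have $q^i_{b_\ell}=0$ whenever $(r-1)!\le i\le\ell$. Hence

$$
\hat\nu^\ell_{b_\ell}\le\frac{(r-1)!}{\ell+1}\le\eta_\ell\qquad\text{and}\qquad\hat\nu_4^\ell=0 .
$$

So the odd iterations are good. Removing all zero multipliers at these iterations, as [ES08, (15)] prescribes, produces the stated working sets.

Thus there are infinitely many good steps and $\eta_k\to0$. Nevertheless $g_5(\hat\pi^\ell)=1$ for every $\ell$, so no primal cluster point is feasible. The dual limit $0$ is not optimal either, because $f(0)=1>0=f(e_5)$.

## Concluding remarks

The proof separates the roles of the three tests in (8). The record test is used to obtain (11), and with it the convergence of the multipliers. The other two tests, and the oracle condition (7), are used only for primal feasibility. The objective bound (13) needs no information about the working sets once the multipliers are known to converge.

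Condition (12) enters only through (14). For general weights, it is therefore enough that the tolerance test and the separation oracle refer to the same average.
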